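# Dynamic Pricing with Indivisible Goods: The Regret Exponent Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a revenue-maximizing seller who repeatedly posts prices for $d$ indivisible goods and sees only the bundle that each random buyer purchases. With one good, the optimal regret is of order $T^{2/3}$. We prove that with $d$ goods it is at least $c_d\,T^{1-O(\log d/\sqrt d)}$, even for i.i.d. buyers with monotone submodular valuations. Thus no exponent below one is achievable for all $d$, however the constants and logarithmic factors may depend on $d$. When buyers may purchase a sufficiently large but fixed number of units of each good, we determine the exponent to be $1-\tilde\Theta(1/d)$.

## 1 Introduction

In dynamic pricing, a seller repeatedly posts prices, observes what a buyer purchases, and tries to earn as much as the best fixed prices would. The case of a single good is well understood: with no assumption on the distribution of values, the optimal regret over $T$ rounds is of order $T^{2/3}$ (Kleinberg and Leighton, 2003). Most sellers offer several goods, however, and a buyer's value for one good depends on which others she buys. This raises a basic question:

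> *Does the optimal regret exponent stay bounded away from one as the number of indivisible goods grows?*

Running a bandit algorithm on a grid of price vectors gives an exponent that tends to one, but there are good reasons to suspect that this is wasteful. A buyer chooses among finitely many bundles, so her choice is determined by finitely many threshold comparisons, and every purchase is informative about distant prices. For the related task of estimating a multivariate distribution function from one-bit queries, the dimension affects only logarithmic factors (Castiglioni et al., 2026).

The usual lower bound technique also fails. Suppose we start from valuations with a bounded density and plant a revenue bump of width $h$ in $j$ price directions. We must rearrange buyers who are nearly indifferent in all $j$ directions, and their mass is about $h^j$. So a bump of height $\epsilon$ has about $1/\epsilon$ possible locations, exactly as with one good.

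We show that the exponent nevertheless tends to one. The main idea is that a large cluster of nearly indifferent buyers can be made *exactly invisible*. We smooth the cluster along a few directions and add reflected copies of it, so that its effect on every purchase probability cancels at every price vector. The cluster then supports a bump that is far taller than its volume would suggest.

| Goods | Valuations | Regret | Status |
|---|---|---|---|
| One good | Arbitrary | $\tilde\Theta(T^{2/3})$ | Known |
| $d$ goods, one unit of each | Monotone submodular | $\Omega(T^{1-O(\log d/\sqrt d)})$ | New (Theorem 1) |
| $d$ goods, up to $2^{O(d)}$ units of each | Monotone | $\Omega(T^{1-O(\log d/d)})$ | New (Theorem 2) |
| $d$ goods, any fixed number of units | Arbitrary | $O(T^{1-1/(2d+2)})$ | Standard (Proposition 4) |

*Table 1: Summary of results. Leading constants may depend on $d$ and the number of units.*

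Our contributions are as follows.

1. We answer the question above in the negative, already for submodular buyers who purchase at most one unit of each good.
2. For multi-unit purchases, we determine the distance of the exponent from one up to a factor $O(\log d)$.
3. We show that sampling noise is not the source of the difficulty. Even with exact purchase probabilities, finding $\epsilon$-optimal prices takes $\epsilon^{-\Omega(\sqrt d/\log d)}$ price experiments.

**Our techniques.** We describe changes to the buyer population by potentials. The gradient of a potential is the change in purchase probabilities, and its full mixed derivative is the change in density. Reflecting an odd number of bundles reverses the sign of the mixed derivative. This lets us combine four potentials whose effects on purchases cancel, although the most concentrated part of each density is *positive*. The remaining terms involve ties among fewer bundles, and we treat them recursively. Each direction of smoothing costs a factor $1/h$ in probability mass, so the main challenge is to reuse directions throughout the recursion.

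**Roadmap.** Section 3 describes the model and Section 4 states the results. Section 5 derives the lower bounds from a hiding lemma, which is proved in Section 6. Section 7 proves the upper bound.

## 2 Related work

Pricing of several products has been studied under Lipschitz demand (Besbes and Zeevi, 2012) and with a given finite set of price vectors (Badanidiyuru et al., 2018). For *welfare*, Roth et al. (2017) obtain polynomial dependence on $d$ and the accuracy for several classes of buyers, using a convex structure that revenue lacks. If entire valuations are observed, then $\mathrm{poly}(d)\cdot\tilde O(\epsilon^{-2})$ samples suffice for revenue (Morgenstern and Roughgarden, 2016). To our knowledge, the best published lower bound on the exponent in our model is the $2/3$ inherited from one good.

Exponents that tend to one are known for Lipschitz bandits (Kleinberg et al., 2019), and for online contract design (Zhu et al., 2023; Ai et al., 2026), which is the closest work in spirit. Those models allow arbitrary reward bumps or arbitrarily rich sets of agent actions. In ours, the set of responses is finite, known and independent of $T$, and the response is observed.

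We use several existing ideas. Lemma 5 is a signed version of the Williams–Daly–Zachary identity from discrete choice (McFadden, 1981). Lemma 6 combines the equal-revenue distribution with integration of demand along a ray of prices, as in Balcan, Blum and Mansour (2008). We charge a smoothing kernel according to its largest density, as Krishnamurthy et al. (2020) do when smoothing actions. The final change of measure is standard (Auer et al., 2002).

## 3 The pricing problem

There are $d$ goods in unlimited supply, and a buyer purchases at most $q$ units of each. The set of bundles is $\mathcal X=\{0,\dots,q\}^d$, and $|x|=\sum_i x_i$ is the size of a bundle. A valuation is a function $v:\mathcal X\to[0,1]$ with $v(0)=0$. When $q=1$, bundles are sets and submodularity has its usual meaning.

In each round $t=1,\dots,T$:

1. The seller posts prices $p_t\in[0,\infty)^d$.
2. A valuation $v_t$ is drawn independently from an unknown distribution $\mathcal D$.
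3. The buyer purchases a bundle maximizing $v_t(x)-\langle p_t,x\rangle$, and the seller observes it.

Ties are broken by any fixed rule. They have probability zero in our lower bounds. Writing $\mathrm{Rev}_{\mathcal D}(p)$ for the expected payment at prices $p$, we define
$$\mathrm{Regret}(T)=T\sup_p \mathrm{Rev}_{\mathcal D}(p)-\mathbb E\sum_{t=1}^T\mathrm{Rev}_{\mathcal D}(p_t).$$

**Additional notation.** Products of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of a set $A$.

## 4 Regret bounds

In this section $C$ is an absolute constant and $c_d>0$ depends only on $d$.

**Theorem 1.** *Let $d\ge 8$ and $q=1$. For every $T$ and every algorithm, there is a distribution over monotone submodular valuations on which*
$$\mathrm{Regret}(T)\ge c_d\,T^{\,1-C\log d/\sqrt d}.$$

**Theorem 2.** *For every $d\ge 8$ there is $q=2^{O(d)}$ with the following property. For every $T$ and every algorithm, there is a distribution over monotone valuations on which*
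$$\mathrm{Regret}(T)\ge c_d\,T^{\,1-C\log d/d}.$$

An *exact query* at $p$ returns the purchase probability of every bundle at prices $p$.

**Theorem 3.** *In the setting of Theorem 1, let $\epsilon$ be sufficiently small in terms of $d$. An algorithm that finds $\epsilon$-optimal prices with probability $2/3$ on every instance needs at least $c_d\,\epsilon^{-\sqrt d/(C\log d)}$ exact queries. In the setting of Theorem 2, it needs at least $c_d\,\epsilon^{-d/(C\log d)}$.*

For comparison, a standard discretization gives the following.

**Proposition 4.** *For fixed $d$ and $q$, some algorithm has $\mathrm{Regret}(T)=O(T^{1-1/(2d+2)})$ on every instance.*

**Remarks.** The bundle set is fixed before $T$, so these are statements about the rate in $T$. A lower bound such as $2^d\,T^{2/3}$ would leave open an upper bound such as $f(d)\,T^{0.99}(\log T)^{f(d)}$. Theorem 1 excludes the latter for every function $f$.

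We do not optimize constants: $c_d$ is tiny, and our exponents exceed $2/3$ only for large $d$. For $q=1$, a gap also remains between $\log d/\sqrt d$ and $1/d$.

## 5 Analysis: the lower bounds

We prove Theorems 1–3 together. From now on, constants may depend on $d$, but never on $T$ or on the bandwidth $h\in(0,1/2]$. We allow valuations bounded by such a constant and rescale at the end.

### 5.1 Populations of buyers

We work in one of two settings. Each has a *core* $\mathcal X_0\subseteq\mathcal X$ and an integer $n\ge2$.

* **Single-unit.** Here $q=1$, $k=\lfloor d/2\rfloor$ and $n=\lfloor d/4\rfloor$. Arrange $2k$ of the goods in $k$ pairs. The core consists of the bundles with exactly one good from each pair and nothing else. We identify it affinely with $\{\pm1\}^k$.
* **Multi-unit.** Here $Q=\mathrm{lcm}(1,\dots,2d)=2^{O(d)}$, $q=2Q+2$, $n=d$ and $\mathcal X_0=\mathcal X$.

The set of *options* is the disjoint union $\Omega=[n]\sqcup\mathcal X$. A *menu* is a tuple $X=(x_1,\dots,x_n)\in\mathcal X_0^n$. It assigns a bundle $x_\omega$ to every option: $l\in[n]$ receives $x_l$, and $x\in\mathcal X$ receives $x$ itself.

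A *tariff* is a function $\pi:\mathcal X\to\mathbb R$ that agrees with an affine function on the core. Write $\pi^X=(\pi(x_\omega))_{\omega\in\Omega}$. A *buyer* is a pair $(X,z)$ with $z\in\mathbb R^\Omega$. Facing $\pi$, she chooses an option maximizing $z_\omega-\pi^X_\omega$ and purchases its bundle.

Adding a multiple of $\mathbf 1$ to $z$ changes nothing, so we regard $z$ as a point of $\mathbb R^\Omega/\mathbb R\mathbf 1$. We integrate using Lebesgue measure on a slice $\{z_\omega=\text{const}\}$. All such slices give the same measure. Let
$$\mathbb B_R=\{z:\max_\omega z_\omega-\min_\omega z_\omega\le R\}.$$

A *population* $g=(g_X)_X$ assigns to each menu a bounded, possibly signed density that vanishes outside some $\mathbb B_R$. It is *null* if, for every tariff and every bundle, the signed mass of buyers who purchase that bundle is zero. Null populations form a vector space and have total mass zero.

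Write $D_\omega=\partial/\partial z_\omega$ and $D_I=\prod_{\omega\in I}D_\omega$. A *potential* is a smooth function $U$ on $\mathbb R^\Omega$ with three properties:

* It is invariant under adding multiples of $\mathbf 1$.
* $D_\Omega U$ vanishes outside some $\mathbb B_R$.
* For every $z$ and $\omega$, $U$ vanishes near $z-\tau e_\omega$ for all sufficiently large $\tau$.

### 5.2 Auxiliary lemmas

We state three lemmas and defer their proofs. The first computes purchase probabilities.

**Lemma 5.** *Let $U$ be a potential, and place the density $D_\Omega U$ on a menu $X$. Under a tariff $\pi$, the signed mass choosing option $\omega$ is $D_\omega U(\pi^X)$.*

The second creates a plateau of optimal prices. Let $M=4d$, and let $\lambda\in[1/M,M]$ be random with $\Pr(\lambda\ge u)=1/(Mu)$ for $u\in[1/M,M]$.

**Lemma 6.** *Suppose $v(0)=0$ and all marginal values $v(x+e_i)-v(x)$ lie in $[L,(2d+1)L]$, where $L>0$. The expected payment of a buyer with valuation $\lambda v$ is at most $v(q\mathbf 1)/M$ at all prices, with equality on $[L,3dL]^d$.*

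The third is the main ingredient. For $a\in[0,1]^{n-1}$, define the *cluster*
$$N_a=\{z\in\mathbb B_5:\ |z_l-z_n-a_l|\le h\ \text{ for all } l<n\}.$$

**Lemma 7 (Hiding).** *There are constants $R,C_0$, an exponent $\alpha>0$, and a menu $X^\star$ of affinely independent bundles of equal size, such that the following holds. For every $h$ and $a$, some null population $g$ supported in $\mathbb B_R$ satisfies*
$$g_X\ \ge\ h^{1-n}\,\mathbf 1_{\{X=X^\star\}}\mathbf 1_{N_a}-C_0h^{-\alpha}\,\mathbf 1_{\mathbb B_R}\qquad\text{for all }X.$$
*In the single-unit setting $\alpha=O(\sqrt d\log d)$, with an absolute implied constant. In the multi-unit setting $\alpha=24\log_2 d$.*

Thus a bounded density can hide a cluster of mass about $h^\alpha$, although the cluster has volume only about $h^{n-1}$.

### 5.3 Proof of Theorems 1–3

**Valuations.** Take $R$ from Lemma 7 and let $L=\max\{R,6\}+1$. Set $f(x)=L|x|(2d+1-|x|)$ in the single-unit setting, and $f(x)=2L|x|$ in the multi-unit setting. Give the buyer $(X,z)$ the valuation
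$$v_{X,z}(x)=f(x)+\varphi(x)-\varphi(0),\qquad \varphi(x)=\max\{z_\omega:x_\omega=x\}.$$
At prices $p$, she behaves as in Section 5.1 under $\pi_p(x)=\langle p,x\rangle-f(x)$. This is a tariff because $f$ is affine on the core.

If $z\in\mathbb B_L$, any two values of $\varphi$ differ by at most $L$. Hence all marginal values lie in $[L,(2d+1)L]$. In the single-unit setting, the second differences of $f$ equal $-2L$ and those of $\varphi$ are at most $2L$, so $v_{X,z}$ is also submodular.

**The reference instance.** Draw $X$ uniformly, $z$ uniformly from $\mathbb B_L$, and $\lambda$ as above, all independently. Let $\mathcal D_0$ be the law of $\lambda v_{X,z}$. By Lemma 6, $\mathrm{Rev}_{\mathcal D_0}$ attains its maximum $\mathrm{OPT}_0$ everywhere on $[L,3dL]^d$.

We have $\lambda v_{X,z}=v_{X,z'}$ for $z'_\omega=\lambda z_\omega+(\lambda-1)f(x_\omega)$. Let $g^0$ be the density of $(X,z')$. For $\lambda$ near $1$, the image of $\mathbb B_L$ under $z\mapsto z'$ contains $\mathbb B_{L-1}$. So there is $c_0>0$ with
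$$g^0_X\ge c_0\quad\text{on }\mathbb B_{L-1},\text{ for every }X.\tag{1}$$

**Locations of the bumps.** Let $x_1,\dots,x_n$ be the bundles of $X^\star$, and define $y(p)=(\langle p,x_l-x_n\rangle)_{l<n}$. These bundles have equal size, so $y_l(p)=\pi_p(x_l)-\pi_p(x_n)$.

Let $p^\circ=2L(d-k)\mathbf 1$ in the single-unit setting and $p^\circ=2L\mathbf 1$ in the multi-unit setting. In both cases every core bundle minimizes $\pi_{p^\circ}$. The box $P=\{p:\|p-p^\circ\|_\infty\le1/(dq)\}$ lies in $[L,3dL]^d$, and
$$\pi_p(x)-\pi_p(x_n)\ge-1\qquad\text{for all }p\in P,\ x\in\mathcal X.\tag{2}$$

By affine independence, $y$ is onto $\mathbb R^{n-1}$. Since $y(p^\circ)=0$, we have $y(P)\supseteq[0,\delta]^{n-1}$ for some $\delta\in(0,1]$. Let $a$ range over a grid of spacing $3h$ in $[\delta/2,\delta]^{n-1}$ with $N\ge(\delta/(6h))^{n-1}$ points. The sets
$$Z_a=\{p:\|y(p)-a\|_\infty\le h\}$$
are pairwise disjoint. For each $a$, pick $p^a\in P$ with $y(p^a)=a$.

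**The alternative instances.** Fix a smooth $\beta$ with compact support in $(-1,1)^{n-1}$ and $\nabla\beta(0)=e_1$. Fix a smooth $H_0$ that equals $0$ on $(-\infty,-3]$ and $1$ on $[-2,\infty)$. Define the potential
$$U_a(z)=h\,\beta\!\left(\Big(\frac{z_l-z_n-a_l}{h}\Big)_{l<n}\right)\prod_{x\in\mathcal X}H_0(z_x-z_n).$$
Its first derivatives are bounded by a constant. Only $D_1,\dots,D_n$ act on $\beta$, so $|D_\Omega U_a|\le C_1h^{1-n}\mathbf 1_{N_a}$ for a constant $C_1$. With $g$ from Lemma 7, put
$$g^a_X=g^0_X+\kappa h^\alpha\left(C_1g_X+\mathbf 1_{\{X=X^\star\}}D_\Omega U_a\right),$$
where $\kappa\le c_0/(C_0C_1)$ is a small positive constant.

Lemma 7 and (1) show that $g^a\ge0$. Its total mass is one, because $g$ is null and, by Lemma 5, $D_\Omega U_a$ has mass $\sum_\omega D_\omega U_a=0$. Let $\mathcal D_a$ be the resulting law of valuations. We changed $g^0$ only inside $\mathbb B_L$, so these valuations are bounded and monotone, and submodular in the single-unit setting.

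Since $g$ is null, only $U_a$ affects purchases. We claim:

1. For $p\notin Z_a$, the purchase distributions under $\mathcal D_a$ and $\mathcal D_0$ are identical.
2. $\mathrm{Rev}_{\mathcal D_a}(p^a)\ge \mathrm{OPT}_0+\gamma$, where $\gamma=\kappa\delta h^\alpha/2$.
3. For $p\in Z_a$, the KL divergence of the purchase distribution under $\mathcal D_0$ from that under $\mathcal D_a$ is at most $C_2h^{2\alpha}$.

Claim 1 is immediate from Lemma 5.

For claim 2, (2) shows that all factors $H_0$ equal one near $\pi_{p^a}^{X^\star}$. There $D_1U_a=1$, $D_nU_a=-1$, and the other first derivatives vanish. So the revenue increases by $\kappa h^\alpha\langle p^a,x_1-x_n\rangle=\kappa h^\alpha a_1\ge\gamma$.

For claim 3, suppose the probability of a bundle $x$ changes. Then some option $\omega$ of $X^\star$ with $x_\omega=x$ is chosen at some $z\in\mathbb B_5$. It is still chosen if we lower each other coordinate by an amount in $[0,1]$. These points form a subset of $\mathbb B_6$ of measure one. By (1), $x$ has probability at least $c_0$ under $\mathcal D_0$. Each probability changes by $O(\kappa h^\alpha)$, which is at most $c_0/2$ for small $\kappa$. Bounding KL divergence by $\chi^2$ divergence gives the claim.

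**Regret.** Let $T_a$ count the rounds with $p_t\in Z_a$. Some $a$ has $\mathbb E_0T_a\le T/N$. By the chain rule, the KL divergence between the two laws of the history is at most $C_2h^{2\alpha}T/N$.

Choose $h=c\,T^{-1/(n-1+2\alpha)}$, with $c$ small enough that this is at most $1/8$ and $N\ge2$. Pinsker's inequality gives $\mathbb E_aT_a\le T/2+T/4$. By claims 1 and 2, each round outside $Z_a$ costs at least $\gamma$ under $\mathcal D_a$. Therefore
$$\mathrm{Regret}(T)\ge\gamma T/4=\Omega\big(T^{1-\alpha/(n-1+2\alpha)}\big).$$
Dividing all valuations and prices by a constant puts the valuations in $[0,1]$. The values of $n$ and $\alpha$ give Theorems 1 and 2.

**Exact queries.** Choose $h=\Theta(\epsilon^{1/\alpha})$ so that the rescaled $\gamma$ exceeds $\epsilon$. Run an algorithm with at most $m$ queries on $\mathcal D_0$. For some $a$, the probability that a query or the output lies in $Z_a$ is at most $(m+1)/N$. Outside this event, the algorithm behaves identically on $\mathcal D_a$ and fails there. Hence $m+1\ge2N/3=\Omega(\epsilon^{-(n-1)/\alpha})$, which proves Theorem 3. ∎

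### 5.4 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* On the slice $z_\omega=\pi^X_\omega$, option $\omega$ is chosen when $z_{\omega'}\le\pi^X_{\omega'}$ for all $\omega'\ne\omega$. Integrate $D_\Omega U$ over this orthant one coordinate at a time. Each integration removes one derivative, and the boundary term at $-\infty$ vanishes. What remains is $D_\omega U(\pi^X)$. ∎

*Proof of Lemma 6.* Let $u(p)=\max_x\{v(x)-\langle p,x\rangle\}\ge0$, and let $x(\lambda)$ be the bundle purchased by $\lambda v$ at $p$. The function $\lambda\mapsto u(p/\lambda)$ is Lipschitz on $[1/M,M]$, with derivative $\langle p,x(\lambda)\rangle/\lambda^2$ almost everywhere. The law of $\lambda$ has density $1/(M\lambda^2)$ and an atom of mass $1/M^2$ at $M$. So the expected payment is
$$\frac{u(p/M)-u(Mp)}{M}+\frac{\langle p,x(M)\rangle}{M^2}=\frac{v(x(M))-u(Mp)}{M}\le\frac{v(q\mathbf 1)}{M}.$$
If $p\in[L,3dL]^d$, every marginal value lies strictly between $p_i/M$ and $Mp_i$. Then $x(M)=q\mathbf 1$ and $u(Mp)=0$, so equality holds. ∎

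## 6 Analysis: hiding a cluster

### 6.1 Three rules

We smooth with the Poisson kernel on $\mathbb R/\mathbb Z$,
$$K(u)=\frac{h(2-h)}{h^2+4(1-h)\sin^2(\pi u)},$$
where $\pi$ now denotes the usual constant. This kernel is smooth and positive, and has mean one. Direct calculation gives
$$K\le 2/h,\qquad K(u)\ge \frac1{160h}\ \text{ for }|u|\le2h,\qquad |(\log K)'|\le 7/h.\tag{3}$$

A *state* $(X,J,\sigma,V)$ consists of a menu $X$, a set $J\subseteq[n]$, a vector $\sigma\in\mathbb Z^J$ with nonzero entries, and a subspace $V\subseteq\mathbb R^J$ containing $\sigma$. When we pass to a subset of $J$, both $\sigma$ and $V$ are understood to be restricted to its coordinates.

A random $\theta\in(\mathbb R/\mathbb Z)^J$ is *$V$-invariant* if $\theta+w$ has the law of $\theta$ for every $w\in V$. It defines the function
$$\mu_{J,\sigma}(z)=\mathbb E\prod_{l\in J}K(\sigma_lz_l-\theta_l).$$
This is invariant under adding multiples of $\mathbf 1$ to $z$, because $\sigma\in V$.

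**Definition.** The *cost* of a state is the least integer $\alpha\ge0$ with the following property. For every $R>0$ there are $R',C'$ such that, for every $h$ and every $V$-invariant $\theta$, some null population $g$ supported in $\mathbb B_{R'}$ satisfies
$$g_Y\ge\mathbf 1_{\{Y=X\}}\,\mu_{J,\sigma}\mathbf 1_{\mathbb B_R}-C'h^{-\alpha}\mathbf 1_{\mathbb B_{R'}}\qquad\text{for all menus }Y.$$

The following rules are proved in Section 6.3.

**Lemma 8 (Discarding).** *For $l\in J$,*
$$\mathrm{cost}(X,J,\sigma,V)\le1+\mathrm{cost}(X,J\setminus\{l\},\sigma,V).$$
*Moreover, every state has cost at most $|J|$.*

**Lemma 9 (Smoothing).** *If $\sigma\in V'\subseteq V+\mathrm{span}(w_1,\dots,w_j)$ for integer vectors $w_i$ and $j\ge0$, then*
$$\mathrm{cost}(X,J,\sigma,V)\le j+\mathrm{cost}(X,J,\sigma,V').$$

The third rule shrinks $J$ at no cost. Partition $J$ into nonempty sets $J_0,J_1,J_2$. Let $\sigma'\in\mathbb Z^J$ have nonzero entries and agree with $\sigma$ on $J_0$. A *hybrid* is one of the four vectors $s$ that agree with either $\sigma$ or $\sigma'$ on each part.

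**Lemma 10 (Cancelling).** *Suppose that:*

1. *For $i=1,2$, we have $(\sigma'-\sigma)\mathbf 1_{J_i}\in V$ and $\prod_{l\in J_i}\sigma_l\sigma'_l<0$.*
2. *Each hybrid $s$ has a menu $X^s$ that agrees with $X$ outside $J$, with $X^\sigma=X$. For $l\in J$, its bundles are $x^s_l=x^\circ+u_l/s_l$, where the vectors $x^\circ$ and $u_l$ do not depend on $s$.*
3. *The average $\bar x$ of $(x_l)_{l\in J_0}$ satisfies $\bar x+\eta(x_l^s-x_{l'}^s)\in\mathrm{conv}(\mathcal X_0)$ for some $\eta\in(0,1]$, all hybrids $s$ and all $l,l'\in J$.*

*Then*
$$\mathrm{cost}(X,J,\sigma,V)\le\max_{s}\max_{J'\subsetneq J}\mathrm{cost}(X^s,J',s,V).$$

### 6.2 Proof of Lemma 7

It suffices to find a suitable $X^\star$ with $\mathrm{cost}(X^\star,[n],\mathbf 1,\mathbb R\mathbf 1)\le\alpha$. Indeed, take $\theta=(a,0)+\tau\mathbf 1$ with $\tau$ uniform. For $z\in N_a$, restrict the expectation to $\tau$ within $h$ of $z_n$. By (3),
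$$\mu_{[n],\mathbf 1}(z)\ge 2h(160h)^{-n}.$$
The definition of cost with $R=5$ then gives the lemma, after multiplying $g$ by a constant.

In both settings we proceed in phases. Each phase smooths once and then halves $J$.

**Multi-unit setting.** Let $x^\circ=(Q+1)\mathbf 1$. Call a state *regular* if, for each $l\in J$, the entry $\sigma_l$ is odd, $|\sigma_l|<2d$, and $x_l=x^\circ+Qe_l/\sigma_l$. All such bundles are integer points in the interior of $\mathrm{conv}(\mathcal X)$. Let $X^\star$ have the bundles $x^\circ+Qe_l$, which are affinely independent and of equal size.

Let $\Phi(m)$ be the largest cost of a regular state with $|J|\le m$. Lemma 8 gives $\Phi(m)\le m$.

For $m\ge8$, take such a state $(X,J,\sigma^0,V^0)$. Split $J$ into eight groups $I_1,\dots,I_8$, each of size at most $m/4$. Let
$$\mathcal S=\{(2l-2j-1)_{l\in J}:0\le j\le n\},\qquad V=\mathrm{span}\{w\mathbf 1_{I_b}:w\in\mathcal S\cup\{\sigma^0\},\ b\le 8\}.$$
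The space $V$ is spanned by 24 integer vectors. A *frame* is a vector that agrees on each group with some member of $\mathcal S\cup\{\sigma^0\}$. Every frame lies in $V$. For every nonempty $A\subseteq J$, the product $\prod_{l\in A}w_l$ takes both signs on $\mathcal S$: use $j=0$ and $j=\min A$.

We claim that every regular state $(X',J',\sigma,V)$, with $J'\subseteq J$ and $\sigma$ a frame, has cost at most $\Phi(m/2)$. We induct on $|J'|$.

* If $J'$ meets at most two groups, then $|J'|\le m/2$ and the claim holds.
* Otherwise, let $J_1,J_2$ be two of the nonempty sets $J'\cap I_b$, and let $J_0$ be the rest of $J'$. On each of these two groups, replace $\sigma$ by a member of $\mathcal S$ whose product over $J_i$ has the opposite sign. This defines $\sigma'$. Lemma 10 applies with $u_l=Qe_l$, and its third condition holds because $\bar x$ is an interior point. All hybrids are frames and give regular states, so the claim follows by induction.

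By Lemma 9, $\Phi(m)\le24+\Phi(m/2)$. Hence $\Phi(d)\le24\log_2d$.

**Single-unit setting.** Now $\sigma$ is a sign vector, and a menu is an $n\times k$ sign matrix. Two difficulties appear: the required sign change may be unavailable, and core bundles are not interior points.

Let $r=2\lceil\log_2d\rceil+4$. A uniformly random sign matrix has an $r\times r$ submatrix of rank one with probability at most $d^{2r}2^{2r-r^2}\le1/4$. Its rows are linearly dependent with probability at most $2^{n-k}\le1/4$, since a $j$-dimensional subspace contains at most $2^j$ sign vectors. Choose $X^\star$ avoiding both events.

A column of a menu is *active* on $J$ if it is not constant on the rows in $J$. Call a state *regular* if $\sigma$ is a sign vector and the matrix formed by the rows $J$ and the active columns has no $r\times r$ submatrix of rank one. The state $(X^\star,[n],\mathbf 1,\mathbb R\mathbf 1)$ is regular. Regularity is preserved when we shrink $J$, and when we negate the active entries of some rows, since neither operation creates an active column.

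A regular state with $|J|\ge r$ has a set of at most $2r-1$ *anchor* rows on which every active column is nonconstant. To find it, take any $r$ rows of $J$. Fewer than $r$ active columns are constant on them. For each such column, add a row of $J$ where it takes the other value.

Let $\Phi(m)$ again be the largest cost of a regular state with $|J|\le m$. We show that
$$\Phi(m)\le62r\sqrt m.\tag{4}$$
For $m\le r^2$ this follows from Lemma 8. For $m>r^2$, take a regular state $(X,J,\sigma^0,V^0)$ with $|J|\le m$. Split $J$ into $8r$ groups $I_b$, each of size at most $m/(4r)$. Set $\Delta=\lceil\sqrt m/r\rceil\le2\sqrt m/r$.

Let $\mathcal S$ consist of $\mathbf 1$ and $\Delta r$ further sign vectors on $J$. Call $A\subseteq J$ *even* if $\prod_{l\in A}w_l=1$ for all $w\in\mathcal S$. We choose $\mathcal S$ so that no nonempty set of size at most $\Delta$ is even. A random choice works with positive probability, because there are at most $n^\Delta<2^{\Delta r}$ such sets. Define $V$ and frames as before. Then $V$ is spanned by at most $8r(\Delta r+2)\le18r\sqrt m$ integer vectors.

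Let $\mathrm{depth}(A)$ be the largest length of a strict chain of nonempty even subsets of $A$. It is monotone in $A$. If $A$ is nonempty and even, deleting an element lowers its depth by at least one. The difference of two nested even sets is even, so $\mathrm{depth}(A)\le|A|/\Delta$.

We claim that every regular state $(X',J',\sigma,V)$, with $J'\subseteq J$ and $\sigma$ a frame, satisfies
$$\mathrm{cost}(X',J',\sigma,V)\le\sum_b\mathrm{depth}(J'\cap I_b)+\Phi(m/2).\tag{5}$$
We induct on $|J'|$ and distinguish three cases.

* *$J'$ meets at most $2r$ groups.* Then $|J'|\le m/2$, and (5) holds.
* *Some $J'\cap I_b$ is nonempty and even.* Discard one of its elements by Lemma 8. The decrease in depth pays for the unit of cost.
* *Neither case applies.* Then two groups meet $J'$ and contain no anchor of the current state. Let $J_1,J_2$ be their intersections with $J'$, and let $J_0$ be the rest of $J'$.

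In the third case, neither $J_1$ nor $J_2$ is even, and $\mathbf 1\in\mathcal S$. So on each of the two groups we can replace $\sigma$ by a member of $\mathcal S$ whose product over $J_i$ has the opposite sign. This defines $\sigma'$ and gives the first condition of Lemma 10.

For the second condition, let $x^\circ$ equal the common entry in each inactive column and zero in each active column. Put $u_l=\sigma_l(x'_l-x^\circ)$. Then $X^s$ is obtained by negating the active entries of the rows where $s_l\ne\sigma_l$.

For the third condition, $J_0$ contains the anchors, so every active coordinate of $\bar x$ lies in $(-1,1)$. The differences $x^s_l-x^s_{l'}$ vanish in all other coordinates. A small $\eta$ therefore works.

The hybrids are frames and the new states are regular. So Lemma 10 and the induction hypothesis prove (5).

The total depth is at most $m/\Delta\le r\sqrt m$. Since $\sqrt m>r\ge10$, the bound on the number of spanning vectors sharpens to $8r(2\sqrt m+2)\le17.6\,r\sqrt m$. Moreover, groups of nearly equal size have at most $m/(8r)+1$ elements, so any $2r$ of them hold at most $m/4+2r\le0.45\,m$ elements. With this split, the first case gives (5) with $\Phi(0.45\,m)$ in place of $\Phi(m/2)$. Lemma 9 now yields
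$$\Phi(m)\le19r\sqrt m+\Phi(0.45\,m).$$
Since $19+62\sqrt{0.45}<62$, induction gives (4). We take $\alpha=62r\sqrt n$. ∎

### 6.3 Proofs of the rules

*Proof of Lemma 8.* By (3), $\mu_{J,\sigma}\le(2/h)\,\mu_{J\setminus\{l\},\sigma}$. The corresponding marginal of $\theta$ is invariant under the restriction of $V$. So it suffices to multiply the null population for the smaller state by $2/h$. When $J$ is empty, $\mu=1$, and $g=0$ shows that the cost is zero. ∎

*Proof of Lemma 9.* Let $\theta'=\theta+\sum_i\xi_iw_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. Since the $w_i$ are integer vectors, $\theta'$ is $V'$-invariant. Let $\mu'$ be the function it defines.

With probability $h^j$, every $\xi_i$ is at most $h$. On this event, (3) shows that replacing $\theta$ by $\theta'$ changes each kernel value by at most a constant factor. Hence $\mu_{J,\sigma}\le O(h^{-j})\,\mu'_{J,\sigma}$. Multiply the null population for $\theta'$ by this factor. ∎

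*Proof of Lemma 10.* Fix $R$, $h$ and a $V$-invariant $\theta$. The function $F(u)=\int_0^u(K-1)$ is smooth and $1$-periodic, with $|F|\le1$. Put
$$W(\zeta)=\mathbb E\prod_{l\in J}F(\zeta_l-\theta_l),\qquad\zeta\in\mathbb R^J.$$
Then $W$ and its derivatives are invariant under translation by $V$. By the first condition, every hybrid lies in $V$.

We choose two cutoffs that do not depend on $h$ or $\theta$. Let $H$ be smooth and nondecreasing, with $H=0$ below $-R-1$, $H'\ge1$ on $[-R,R]$, and $H'=0$ above $R+1$. Let $\Lambda(z)$ be the average of $(z_l)_{l\in J_0}$, and define
$$G(z)=\prod_{\omega\in\Omega\setminus J}H(z_\omega-\Lambda(z)).$$
Let $\Gamma(z_J)\in[0,1]$ be a smooth, compactly supported function of the differences $z_l-z_{l'}$, for $l,l'\in J$. We require $\Gamma=1$ whenever all these differences are at most $(R+1)/\eta+1$.

For each hybrid $s$, let $\chi(s)$ be the sign of $\prod_{l\in J}s_l$, and define
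$$U_s(z)=\chi(s)\,W(sz_J)\,\Gamma(z_J)\,G(z).$$
This is a potential: it is invariant under adding multiples of $\mathbf 1$ because $s\in V$, and the cutoffs give the two support conditions. Let $\tilde g$ be the sum over hybrids of the density $D_\Omega U_s$ placed on the menu $X^s$.

**Step 1: $\tilde g$ is null.** Fix a tariff, and let $\ell$ be an affine function that agrees with it on the core. Write $\pi^s$ for its vector of values on the options of $X^s$. The coordinates of $\pi^s$ outside $J_1\cup J_2$ do not depend on $s$, and $G$ depends only on these coordinates. So $G$ and its derivatives take the same values at all four points $\pi^s$.

If these points lie outside the support of $G$, then every $D_\omega U_s(\pi^s)$ is zero. Otherwise, the factors of $G$ indexed by core bundles give $\ell(x)\ge\ell(\bar x)-R-1$ on $\mathcal X_0$, and hence on its convex hull. The third condition then gives
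$$|\pi^s_l-\pi^s_{l'}|\le(R+1)/\eta\qquad\text{for all }l,l'\in J.$$
Thus $\Gamma=1$ near every $\pi^s$.

By the second condition, $\pi^s_l=b+y_l/s_l$ for $l\in J$, where $b\in\mathbb R$ and $y\in\mathbb R^J$ do not depend on $s$. So $s\,\pi^s_J=bs+y\in y+V$. The invariance of $W$ gives
$$D_\omega U_s(\pi^s)=\chi(s)\cdot\begin{cases}s_\omega\,(D_\omega W)(y)\,G+W(y)\,D_\omega G,&\omega\in J,\\ W(y)\,D_\omega G,&\omega\notin J.\end{cases}$$

Fix an option $\omega$, and choose $i\in\{1,2\}$ with $\omega\notin J_i$. Pair the hybrids that differ only on $J_i$. Within a pair, $\omega$ carries the same bundle and the expression in braces is the same. The signs $\chi(s)$ are opposite, by the first condition. By Lemma 5, the contributions of the pair cancel. Hence $\tilde g$ is null.

**Step 2: the leading terms are positive.** Let $G_1=\prod_{\omega\notin J}H'(z_\omega-\Lambda(z))$. By the product rule,
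$$D_\Omega U_s=\sum_{I\subseteq J}\chi(s)\Big(\prod_{l\in I}s_l\Big)\,\mathbb E\Big[\prod_{l\in I}\big(K(s_lz_l-\theta_l)-1\big)\prod_{l\in J\setminus I}F(s_lz_l-\theta_l)\Big]\,D_{J\setminus I}(\Gamma G_1).$$
Expand the products of the factors $K-1$. Exactly one term contains all $|J|$ kernels, namely
$$\Big(\prod_{l\in J}|s_l|\Big)\,\Gamma G_1\,\mu_{J,s}\ \ge\ \mu_{J,s}\mathbf 1_{\mathbb B_R}.$$
Since $|F|\le1$, every other term is bounded in absolute value by a constant times $\mu_{J',s}$, for some $J'\subsetneq J$. All terms vanish outside some $\mathbb B_{R_1}$. Therefore
$$D_\Omega U_s\ge\mu_{J,s}\mathbf 1_{\mathbb B_R}-C_3\,\mathbf 1_{\mathbb B_{R_1}}\sum_{J'\subsetneq J}\mu_{J',s},\tag{6}$$
where $R_1$ and $C_3$ do not depend on $h$ or $\theta$.

**Step 3: absorbing the other terms.** Let $\alpha$ be the maximum in the statement. For each $s$ and $J'\subsetneq J$, take the null population $g^{s,J'}$ given by the definition of cost for $(X^s,J',s,V)$, with radius $R_1$ and the marginal of $\theta$. Then
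$$g=\tilde g+C_3\sum_{s,J'}g^{s,J'}$$
is null. The added populations cancel the negative terms in (6), at the price of $O(h^{-\alpha})$ on a fixed ball. Keeping only the positive term with $s=\sigma$ gives the required inequality. ∎

## 7 Analysis: the upper bound

*Proof of Proposition 4.* We use the standard discounting argument (see Balcan, Blum, Hartline and Mansour, 2008). A good priced above $1$ is never purchased. So capping prices at $2$ preserves the optimal bundles and their payments.

Given $p\in[0,2]^d$ and $\eta\in(0,1]$, round $(1-\eta)p$ down to multiples of $\eta^2/(dq)$, and call the result $p'$. Let $x$ and $x'$ be optimal for the same buyer at $p$ and $p'$, respectively. Adding the two optimality inequalities gives the middle step of
$$\eta\langle p,x\rangle\le\langle p-p',x\rangle\le\langle p-p',x'\rangle\le\eta\langle p,x'\rangle+\eta^2.$$
So $\langle p,x'\rangle\ge\langle p,x\rangle-\eta$. Since $\langle p,x\rangle\le1$,
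$$\langle p',x'\rangle\ge(1-\eta)\langle p,x'\rangle-\eta^2\ge\langle p,x\rangle-2\eta.$$

The grid has $A=O(\eta^{-2d})$ points. Rewards lie in $[0,1]$, so there is a bandit algorithm with regret $O(\sqrt{AT})$ against the best grid point (Audibert and Bubeck, 2009). The total regret is $O(\eta T+\eta^{-d}\sqrt T)$. Take $\eta=T^{-1/(2d+2)}$. ∎

## 8 Conclusions

Having finitely many bundles does not protect a seller from the curse of dimensionality. Purchase probabilities can completely conceal a cluster of nearly indifferent buyers, and this drives the regret exponent to one even for submodular valuations.

The main remaining question is the speed of this convergence with one unit of each good. The distance of the exponent from one lies between $\Omega(1/d)$ and $O(\log d/\sqrt d)$. In our proof the square root comes from even sets, on which no available reflection changes the sign. Can the seller exploit this parity obstruction, or can a different construction avoid it?
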